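\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{{\mathsf T}}
\newcommand{\one}{\mathbf 1}
\newcommand{\tx}{\widetilde x}
\newcommand{\opt}{\mathrm{opt}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\polylog}{polylog}

\title{Neural Networks Learn Polynomial Multi-Index Models\\ from Linearly Many Non-Gaussian Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Wang, Fu and Lee showed that layer-wise gradient descent on a two-layer network learns a polynomial multi-index model $g(Ux)$ from $d^{1+o(1)}$ samples, provided that $x$ is standard Gaussian and $g$ is non-degenerate. They conjectured that finite second moments and an incoherent $U$ can replace Gaussianity. We prove that a two-layer network, trained layer by layer with a one-sided loss and slightly noisy gradient steps in the first stage, learns \emph{every} polynomial link to any fixed accuracy from $O(d)$ samples in polynomial time. The theorem covers (a) i.i.d.\ coordinates of finite variance, with $U$ incoherent; (b) dependent isotropic inputs whose quadratic forms concentrate weakly, with $U$ typical; and (c) arbitrary inputs with bounded second moments that contain independent additive noise, with $U$ arbitrary. Given $d\polylog d$ samples, the running time drops to $d^2\polylog d$. This holds throughout case (a), and in the other cases when some moment of order above two is bounded. The first stage finds a quadratic form of least trace that dominates a function of the label, and we show that such a form must live on the hidden subspace and span it.
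\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Neural networks owe much of their advantage over kernel methods to feature learning: training moves the first layer towards the few directions on which the label depends. The usual test case is the multi-index model $y=g(Ux)$, in which $U\in\R^{r\times d}$ and $r$ stays fixed as $d$ grows. Any method needs $\Omega(d)$ samples, already for a linear $g$ and Gaussian $x$.

Zhang, Wang, Fu and Lee \cite{ZWFL} came close to this limit with an end-to-end guarantee for a two-layer network. Their first stage imitates a power iteration on the empirical version of $\Sigma_\ell=\E[\ell'(0,y)xx^\T]$, where $\ell$ is the loss. Their theorem has three restrictions. The input is standard Gaussian. The matrix $\Sigma_\ell$ must be positive definite on the hidden subspace. Finally, if $\kappa>1$ is its condition number there, the sample size is of order $d\log^2d\cdot e^{2\sqrt{\log\kappa\,\log d}}$.

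The first restriction is built into the mechanism, since it is Stein's lemma that places the range of $\Sigma_\ell$ inside the hidden subspace. In their conclusion, the authors conjecture that their results extend to inputs with finite second moments when $U$ is incoherent enough for $Ux$ to obey a central limit theorem. This leads to the question studied here.
\begin{center}
\emph{Can a gradient-trained network learn \textbf{every} polynomial multi-index model\\ from $O(d)$ samples when the inputs are \textbf{discrete, dependent or heavy-tailed}?}
\end{center}

\subsection{Main contributions}

We answer this question positively under one condition on the input law, Assumption~\ref{as:input}. Theorem~\ref{thm:main} improves on \cite{ZWFL} in three ways.
\begin{itemize}
\item \textbf{Inputs.} The condition holds for i.i.d.\ coordinates with only a finite variance whenever $\max_i\|Ue_i\|\to0$, however slowly. This establishes the conjectured learnability for such inputs. The condition also holds for two broad classes of dependent inputs, one of which contains the standard Gaussian and allows every $U$ (Proposition~\ref{prop:examples}).
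\item \textbf{Links.} Every polynomial is allowed. There is no hypothesis on $\Sigma_\ell$ and none on staircase structure.
\item \textbf{Samples.} For any fixed accuracy, $n=O(d)$ samples and width $O(\log d)$ suffice, in time $d^3\polylog d$. With a moment of order above two and $n=d\polylog d$, the time is $d^2\polylog d$. The sample size, width and time in \cite{ZWFL} each carry a factor $e^{\Theta(\sqrt{\log d})}$.
\end{itemize}
We keep the architecture and the two-stage schedule of \cite{ZWFL}. We change the first stage, which uses a specific one-sided loss and adds inverse-polynomially small noise to each step. We also trim outlying samples. We make no claim about their unmodified algorithm on non-Gaussian data.

\subsection{Related works}

\paragraph{Learning multi-index models.}
For Gaussian inputs, Chen and Meka \cite{CM} recover the subspace of a polynomial link from $O(d)$ samples, and Damian, Lee and Bruna \cite{DLB} treat general links through the generative leap. Chen and Meka find one direction at a time, by PCA on the samples that have a large label and a small projection on the directions already found. The gradient of our loss is a soft version of this filter, and the use of large labels is their idea.

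Outside the Gaussian case, \cite{LM} studies spherically symmetric inputs, and \cite{DKM} gives robust learners for log-concave inputs based on higher moments. Classical inverse regression relies on a linearity condition \cite{Li}, which holds approximately in most directions \cite{HL,Leeb}. Proposition~\ref{prop:examples}(b) is a statement of that type. We have found no polynomial-time method in the literature, neural or otherwise, that learns general polynomial links from $O(d)$ samples throughout any of our three classes.

\paragraph{Feature learning in neural networks.}
With Gaussian inputs, \cite{DLS} learns non-degenerate multi-index polynomials from $d^2\polylog d$ samples, and \cite{LOSW} learns single-index polynomials from $d\polylog d$ samples. Since \cite{ZWFL}, Montanari and Wang \cite{MW} have located the threshold for weak recovery at $n\asymp d$. Kova\v cevi\'c et al.\ \cite{KJW} have proved exact recovery at $n\asymp d$ for a single truncated quadratic neuron. Both works assume Gaussian data.

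Gradient methods for single-index models have been analysed for inputs close to Gaussian or spherically symmetric \cite{BPZ}, and for anisotropic Gaussians \cite{BMI}. Universality of scaling limits of online SGD is studied in \cite{GJ}. Mean-field Langevin dynamics learns general multi-index models with near-linear sample size, but its worst-case computational cost is exponential \cite{MWE}.

\paragraph{Borrowed techniques.}
Trace minimization comes from PhaseLift \cite{CSV}. The benign landscape of a wide factorization goes back to Burer and Monteiro \cite{BM}; see \cite{DL} for quadratic networks with weight decay. Lemma~\ref{lem:gd} adapts the coupling argument of Jin et al.\ \cite{Jin}, and Lemma~\ref{lem:conc} uses Maurey's sampling argument. The second stage follows the plan of \cite{DLS,ZWFL}.

\subsection{Notations}

The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $u_+=\max\{u,0\}$. Empirical averages are written $\hE$. We fix an arbitrary $D\ge1$ and say \emph{with high probability} for probability at least $1-Cd^{-D}$. The positive constants $C,c$ may change between lines. They depend only on $D$ and on the objects $g,r,Y,\sigma,\ell,\Gamma,q$ introduced below, and never on $d$, $n$, $\rho$ or $U$.

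\section{Problem setup}

The input $x\in\R^d$ has law $P$, and $y=g(Ux)$, where $U\in\R^{r\times d}$ has orthonormal rows. Put $\Pi_\perp=I-U^\T U$ and $x_\perp=\Pi_\perp x$.

\begin{assumption}\label{as:link}
The link $g$ is a polynomial of degree $p\ge1$, and $\partial_vg\not\equiv0$ for every unit $v\in\R^r$.
\end{assumption}

The second condition only says that $r$ is minimal. Fix any $Y\ge\max_{\|z\|^2\le8r}|g(z)|$ and define
\[
\psi(y)=\min\{1,(|y|-Y)_+\}.
\]
There is a constant $R\ge1$ such that
\begin{equation}\label{eq:tube}
\text{for each unit $v\in\R^r$ there are $\|z_0\|\le\tfrac12$ and $|s|\le\tfrac R2$ with $\psi(g(z_0+sv))=1$.}
\end{equation}
To see this, pick $\|z_0\|\le1/2$ with $\partial_vg(z_0)\ne0$. The polynomial $s\mapsto g(z_0+sv)$ is not constant, so $|g(z_0+sv)|>Y+1$ for some $s$. The same pair $(z_0,s)$ works in a neighbourhood of $v$, and the sphere is compact.

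The learner is a two-layer network of width $m$ with activation $\sigma$.

\begin{assumption}\label{as:act}
The activation is $C^1$ and Lipschitz, and $|\sigma'(u)-u|\le Cu^2$ for $|u|\le1$. It has the monomial approximation property of \cite{ZWFL} with some exponent $\beta\ge0$: for $0\le k\le p$ and $\varsigma\in(0,1]$ there is a function $v_k$ with $\|v_k\|_\infty\le C\varsigma^{-\beta}$ and
\[
\sup_{|u|\le1}\big|\E[v_k(a,b)\sigma(au+b)]-u^k\big|\le\varsigma,
\]
where $a$ is a uniform sign and $b\sim\mathrm{Unif}[-3,3]$ is independent of $a$.
\end{assumption}

\begin{assumption}\label{as:loss}
The loss satisfies $\ell\ge0$ and $\ell(y,y)=0$. It is convex and differentiable in its first argument, with a $C$-Lipschitz derivative.
\end{assumption}

\begin{assumption}\label{as:input}
We have $\E xx^\T\preceq I$. There are a constant $\Gamma$ and a resolution $\rho\in(0,1]$ such that, for every $z\in\R^r$ with $\|z\|\le R$, some probability measure $Q\ll P$ satisfies
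\[
\Big\|\frac{dQ}{dP}\Big\|_{L^2(P)}\le\Gamma\rho^{-r},\qquad
\|Ux-z\|\le\rho\ \ Q\text{-a.s.},\qquad
\|\E_Qx_\perp\|\le\rho,\qquad
\E_Qx_\perp x_\perp^\T\preceq2I .
\]
\end{assumption}

With only two moments the label need not be integrable, and then every Lipschitz network has infinite square or Huber risk. We therefore measure the test error by
\[
\mathcal L(f)=\E\min\{1,\ell(f(x),y)\},
\]
and we remove the truncation when enough moments exist.

\subsection{Discussion of assumptions}

Assumption~\ref{as:act} holds with $\beta=0$ for the function equal to $u^2/2$ on $[-1,1]$ and to $|u|-1/2$ elsewhere \cite[Appendix C.3]{ZWFL}. Assumption~\ref{as:loss} includes the square and Huber losses.

Assumption~\ref{as:input} says that the inputs with $Ux\approx z$ can be reweighted so that their irrelevant part is nearly centred and has bounded covariance. The measure $Q$ appears only in the proof. It need not be a conditional law of $P$, so the linearity condition of \cite{Li} is not required.

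\begin{proposition}\label{prop:examples}
Let $d\ge3$ and $\rho\in(0,1]$. Assumption~\ref{as:input} holds in each of the following cases. Here $C,c$ depend only on $r$ and $R$.
\begin{enumerate}
\item[(a)] \emph{Independent coordinates, incoherent $U$.} The coordinates of $x$ are independent, with mean $0$ and variance $1$. With $\mu=\max_i\|Ue_i\|$,
\[
\delta:=\max_i\E\big[x_i^2\min\{1,\mu|x_i|\}\big]\le c\rho^{r+4}.
\]
Then one can take $\Gamma=C$.
\item[(b)] \emph{Dependent coordinates, typical $U$.} We have $\E x=0$, $\E xx^\T=I$, and $\operatorname{Var}(x^\T Bx)\le K\|B\|_F^2$ for all symmetric $B$, where $K\ge1$ and
\[
\delta:=(K\log d/d)^{1/8}\le c\rho^{r+4}.
\]
Then one can take $\Gamma=C$ for all $U$ outside a set of Haar measure $C\rho^{-r}\delta$.
\item[(c)] \emph{Shift-regular inputs, arbitrary $U$.} We have $\E xx^\T\preceq I$, and the law $P_v$ of $x+v$ satisfies $\|dP_v/dP\|_{L^2(P)}\le J$ whenever $\|v\|\le R+3\sqrt r$. Then one can take $\Gamma=CJ$.
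\end{enumerate}
\end{proposition}

In (a), if the coordinates share a fixed law, then $\delta\to0$ as $\mu\to0$ by dominated convergence. Random signs and laws without a third moment are both allowed.

Case (b) needs only $K=o(d/\log d)$. Four-wise independent uniform signs have $K=2$. Isotropic log-concave laws have $K=O(\log d)$, because their Poincar\'e constant is $O(\log d)$ \cite{Kla}.

Case (c) contains every $x=\xi+s\zeta$ with $\E xx^\T\preceq I$, where $\xi$ is arbitrary, $s>0$ is fixed, and $\zeta$ is independent of $\xi$ with i.i.d.\ Gaussian, Laplace or Student coordinates. Indeed, each of these densities satisfies $\int f(u-t)^2/f(u)\,du\le e^{Ct^2}$. The bound multiplies over coordinates, and by Jensen's inequality it survives the addition of $\xi$.

\subsection{Training algorithm}

We use two independent datasets $\mathcal D_1,\mathcal D_2$ of size $n$. In the first stage the hidden biases vanish, the outer weights are equal, and the inner weights are $\epsilon_0w_j$ for a small $\epsilon_0$. With $W=(w_1,\dots,w_m)\in\R^{d\times m}$, the network and its objective are
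\[
f_W(x)=\frac2{\epsilon_0^2}\sum_{j=1}^m\big[\sigma(\epsilon_0w_j^\T x)-\sigma(0)\big],\qquad
\Phi_\sigma(W)=\hE_{\mathcal D_1}\big(\psi(y)-f_W(\tx)\big)_+^3+\lambda\|W\|_F^2,
\]
where $\tx=x\one\{\|x\|^2\le d/\gamma\}$. The loss penalizes only predictions that fall below $\psi(y)$.

\begin{algorithm}[H]
\caption{Layer-wise gradient descent with a one-sided first stage}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Step sizes $\eta_1,\eta_2$, horizons $T_1,T_2$, weight decays $\lambda,\rho$, scales $\epsilon_0,\nu$, thresholds $Y,\gamma,H$.
\STATE $W_0\gets0$.
\FOR{$t=0$ \TO $T_1-1$}
\STATE $W_{t+1}\gets W_t-\eta_1\nabla\Phi_\sigma(W_t)+\nu Z_t$, where $Z_t$ has fresh i.i.d.\ $N(0,1)$ entries.
\ENDFOR
\STATE Set $W\gets W_{T_1}$ and draw $b_1,\dots,b_m$ i.i.d.\ from $\mathrm{Unif}[-3,3]$.
\STATE Rescale the neurons: $h_j(x)=m^{-1/2}\sigma\big(\frac{\sqrt m}{4H}w_j^\T x+b_j\big)$.
\STATE Starting from $a=0$, take $T_2$ gradient steps of size $\eta_2$ on
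\[
\widehat{\mathcal R}(a)=\hE_{\mathcal D_2}\big[\one\{\|W^\T x\|+|y|\le H\}\,\ell(a^\T h(x),y)\big]+\rho\|a\|^2 .
\]
\RETURN $\widehat f(x)=a^\T h(x)$.
\end{algorithmic}
\end{algorithm}

\section{Main results}

Let $c_0=1/(2k_0+1)$, where $k_0=p^2+\beta(p^2+1)$. Write $K_q=1+\sup_{\|v\|=1}\E|v^\T x|^q$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:link}--\ref{as:input} hold with $1/d\le\rho\le c$, and that
\[
n\ge\rho^{-12r-16}\,d .
\]
There are hyperparameters, with $m\le C\rho^{-3r-4}\log d$, for which Algorithm~\ref{alg} returns with high probability a network satisfying
\[
\mathcal L(\widehat f)\le C\rho^{c_0}.
\]
Moreover:
\begin{enumerate}
\item[(i)] One can take $T_1+T_2\le\rho^{-C}d\log^7d$.
\item[(ii)] If $K_q\le d$ for some $q>2$, and also $n\ge d\,(K_q\log d/\rho)^C$, then one can take $T_1+T_2\le(K_q\log d/\rho)^C$.
\item[(iii)] If $K_q$ is bounded by a constant for $q=2p+2k_0+2$, then $\E\,\ell(\widehat f(x),y)\le C\rho^{c_0}$ as well.
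\end{enumerate}
\end{theorem}

The main step is that the first stage recovers the whole hidden subspace, with a condition number that does not depend on $d$.

\begin{theorem}\label{thm:features}
In the setting of Theorem~\ref{thm:main}, with either choice of $T_1$, the matrix $W=W_{T_1}$ satisfies with high probability
\begin{equation}\label{eq:good}
\|W\|_F\le1,\qquad\|\Pi_\perp W\|_F^2\le C\rho,\qquad UWW^\T U^\T\succeq\frac1{2R^2}I_r .
\end{equation}
\end{theorem}

A gradient step costs $O(ndm)$ operations. Proposition~\ref{prop:examples} then gives the following.

\begin{corollary}\label{cor}
Let Assumptions \ref{as:link}--\ref{as:loss} hold, fix $\varepsilon>0$, and let $d\to\infty$ in one of these settings:
\begin{enumerate}
\item[(a)] the coordinates of $x$ are i.i.d.\ from a fixed law of mean $0$ and variance $1$, and $\max_i\|Ue_i\|\to0$;
\item[(b)] $x$ is centred and isotropic with $K=o(d/\log d)$, and $U$ is Haar distributed;
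\item[(c)] $x$ is as in Proposition~\ref{prop:examples}(c) with $J=O(1)$, and $U$ is arbitrary.
\end{enumerate}
Then $\mathcal L(\widehat f)\le\varepsilon$ with probability $1-o(1)$, using $O(d)$ samples, width $O(\log d)$ and time $O(d^3\log^8d)$.

The same error is reached with $d\polylog d$ samples in time $d^2\polylog d$ if $K_q\le\polylog d$ for some $q>2$. In setting (a) this moment condition is unnecessary, provided that the coordinates in $\mathcal D_1$ are first clipped and recentred.
\end{corollary}

Letting $\varepsilon\to0$ slowly in (a) gives error $o_d(1)$ with $d^{1+o(1)}$ samples and time $d^{2+o(1)}$, which are the conjectured complexities. Standard Gaussian inputs fall under (c) and satisfy the moment conditions of (ii) and (iii). For them we obtain vanishing untruncated risk, for every polynomial link, as soon as $n/d\to\infty$.

Our error bound in setting (c) is a small power of $d/n$. Theorem~1 of \cite{ZWFL} displays a bound that decays as a power of $m^{-1/2}+n^{-1/2}$, with no $d/n$ term. We do not claim a bound of that form.\footnote{Its derivation passes from a lower bound on a moment matrix compressed to the hidden subspace (their Lemma B.5) to an upper bound on the pseudo-inverse of the uncompressed matrix (their Lemma B.6). We could not verify this step, and nothing here relies on it.}

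\section{Outline of the proof}

\subsection{Gradient descent can fit a minimal envelope}

For small $\epsilon_0$ we have $f_W(x)\approx\|W^\T x\|^2$. The first stage is thus a penalized and factorized form of the convex problem
\[
\text{minimize }\tr M\quad\text{subject to}\quad M\succeq0\quad\text{and}\quad x^\T Mx\ge\psi(y)\ \text{ almost surely},
\]
with $M=WW^\T$. Let $A=UMU^\T$ be the part of $M$ on the hidden subspace and $\Delta=\|\Pi_\perp W\|_F^2$ the mass outside it. Averaging the constraint over the measure $Q$ of Assumption~\ref{as:input} removes the cross terms. Up to $O(\rho)$, what remains is
\[
z^\T Az+4\Delta\ge\psi(g(z))\qquad(\|z\|\le R).
\]

The right side vanishes when $\|z\|^2\le8r$. Hence the matrix $A+\frac{\Delta}{2r}I$ satisfies the constraint without any help from outside the subspace. It spends $\Delta/2$ in trace to replace a mass $\Delta$, so a minimizer has $\Delta\approx0$. No hidden direction $v$ can be missed either. If $v^\T Av$ were tiny, the envelope would stay below $1$ along the segment in \eqref{eq:tube}, where $\psi(g)$ reaches $1$.

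Three further facts complete the proof. First, the loss is a bounded Lipschitz function of $W^\T x$, so it generalizes from $O(d)$ samples under a second moment bound. Second, the factorized objective has no spurious second-order critical points, so noisy gradient descent nearly minimizes it. Third, the dynamics is invariant under $W\mapsto WO$ for orthogonal $O$. The trained neurons therefore behave like Gaussian random features on the hidden subspace, which is what the second stage needs.

\subsection{Comparison with the existing approaches}

A power iteration separates the signal directions by a factor $\kappa^{T_1}$, which forces early stopping and causes the factor $e^{\Theta(\sqrt{\log d})}$ in \cite{ZWFL}. In our first stage a sample stops contributing to the gradient once the envelope covers it. Strong directions saturate while weak ones keep growing, so there is no such trade-off.

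The spectral mechanism can also fail outright. For Gaussian $x$, an odd $g$, and a loss that is an even function of the residual, $\Sigma_\ell=0$. For $x\sim N(0,S)$ and $\E\ell'(0,y)=0$, the range of $\Sigma_\ell$ lies in that of $SU^\T$, which is generally not the hidden subspace. Theorem~\ref{thm:main} covers the first example, and the second when $cI\preceq S\preceq I$.

\section{Further discussions}

\paragraph{The role of the input condition.}
Second moments alone are unlikely to suffice. On the hypercube with a coordinate-aligned $U$, the problem contains the learning of juntas, for which time $d^{O(1)}$ with an exponent independent of $r$ is a long-standing open problem (see \cite{CM}).

For subspace recovery, the condition $K=o(d/\log d)$ is sharp up to the logarithm. Let $x$ be $(\sqrt2Z,0)$ or $(0,\sqrt2Z)$ with equal probability, where $Z\sim N(0,I_{d/2})$. This law is centred and isotropic, with $K=O(d)$. For $g(z)=z^2$, the directions $(u_1,u_2)$ and $(u_1,-u_2)$ generate the same data, and they are typically almost orthogonal.

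\paragraph{Other links.}
The proof of Theorem~\ref{thm:features} uses only \eqref{eq:tube} and the local Lipschitz continuity of $g$. It therefore applies, for example, to sums of ReLU units with positive coefficients whose weights span $\R^r$.

\section{Conclusions}

A two-layer network trained layer by layer learns every polynomial multi-index model from $O(d)$ samples, for input laws far from Gaussian. Several questions remain. We obtain $n=O(d)$ and time $d^2\polylog d$ in two separate regimes, and do not prove them together. The dependence on the accuracy is polynomial with a large exponent, and the constant $R$ comes from compactness. As in \cite{ZWFL}, the labels are noiseless; unbounded label noise would need a different argument.

\appendix

\section{Proof of Theorem \ref{thm:features}: Feature learning}\label{app:A}

Set
\[
\lambda=\rho^{3r+3},\qquad\gamma=\lambda\rho,\qquad\Lambda=C\log d,\qquad m=\lceil6\Lambda/\gamma\rceil ,
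\]
so that $n\ge d\gamma^{-4}$. For use in Corollary~\ref{cor}, we allow the first stage to replace $x$ by any fixed function $x'$ of $x$ such that
\begin{equation}\label{eq:surrogate}
\E(x'-x)(x'-x)^\T\preceq\gamma^2I .
\end{equation}
Then $\tx=x'\one\{\|x'\|^2\le d/\gamma\}$, and $K_q$ in part (ii) refers to $x'$. The default is $x'=x$. In all cases $\E x'x'^\T\preceq4I$, and hence $\PP(\tx\ne x')\le4\gamma$.

We first study the objective of the exactly quadratic network,
\[
\Phi(W)=\hE\,\varphi_y(W^\T\tx)+\lambda\|W\|_F^2,\qquad\varphi_y(u)=(\psi(y)-\|u\|^2)_+^3 .
\]
With $\alpha=(\psi(y)-\|u\|^2)_+$, we have
\begin{equation}\label{eq:phi}
\nabla\varphi_y=-6\alpha^2u,\qquad\nabla^2\varphi_y=-6\alpha^2I+24\alpha uu^\T,\qquad\alpha\|u\|^2\le\tfrac14 .
\end{equation}
Thus $0\le\varphi_y\le1$, $\|\nabla\varphi_y\|\le6$, $\|\nabla^2\varphi_y\|\le6$, and $\nabla^2\varphi_y$ is $120$-Lipschitz, whatever the dimension of $u$.

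Call an $r\times r$ matrix $A\succeq0$ \emph{feasible} if $z^\T Az\ge\psi(g(z))$ for all $z\in\R^r$. The feasible set is closed and contains $I/(8r)$. So it has an element $A_*$ of least trace, and $\opt:=\tr A_*\le1/8$. Put
\[
W_*=U^\T A_*^{1/2},\qquad\Phi_*=\hE\,\varphi_y(W_*^\T\tx)+\lambda\,\opt,\qquad\widehat S=\hE\,\tx\tx^\T .
\]

\subsection{Proof of Theorem \ref{thm:features}}

\begin{lemma}[Near-minimal envelopes]\label{lem:env}
If $\|W\|_F^2\le\opt+C\rho$ and $\E\varphi_y(W^\T x)\le C\lambda$, then \eqref{eq:good} holds.
\end{lemma}

\begin{lemma}[Concentration]\label{lem:conc}
Let $\theta=d\log d/(\gamma n)$. With high probability:
\begin{enumerate}
\item[(1)] $\|\widehat S-\E\tx\tx^\T\|\le C(\sqrt\theta+\theta)$, and in particular $\|\widehat S\|\le\Lambda$;
\item[(2)] $\Phi_*\le\lambda\,\opt+C\gamma$;
\item[(3)] $\E\varphi_y(W^\T x)\le\hE\varphi_y(W^\T\tx)+C\gamma$ for all $W\in\R^{d\times m}$ with $\|W\|_F\le1$.
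\end{enumerate}
\end{lemma}

\begin{lemma}[Landscape]\label{lem:land}
Suppose $\|\widehat S\|\le\Lambda$. Then $\|\nabla^2\Phi\|\le L:=8\Lambda$. Moreover, every $W$ with $\Phi_*+\gamma<\Phi(W)\le2$ satisfies $\|\nabla\Phi(W)\|_F\ge\gamma^2$ or $\lambda_{\min}(\nabla^2\Phi(W))\le-\gamma$.
\end{lemma}

\begin{lemma}[Variation of the Hessian]\label{lem:hess}
Let $\iota\ge\log d$ and $\delta=c\gamma^2/(\iota\Lambda\sqrt d)$. With high probability,
\begin{equation}\label{eq:modulus}
\|\nabla^2\Phi(W)-\nabla^2\Phi(W')\|\le\frac\gamma{12\iota}\qquad\text{whenever }\|W-W'\|_F\le\delta .
\end{equation}
If $q>2$, $s=(CK_q\iota/\gamma)^{1/(q-2)}$ and $n\ge Cds^4\iota^3\gamma^{-3}$, the same holds with $\delta=c\gamma^2/(\iota\Lambda s^2)$.
\end{lemma}

\begin{lemma}[Noisy gradient descent]\label{lem:gd}
Fix a dataset for which the conclusions of Lemma~\ref{lem:land} hold, and for which \eqref{eq:modulus} holds with some $\iota\ge1$ and $\delta\le\gamma^2/(2L)$. Let
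\[
\eta_1=\frac1L,\qquad\tau=\Big\lceil\frac{2L\iota}\gamma\Big\rceil+1,\qquad T_1=\tau\Big\lceil\frac{9\tau}{L\delta^2}\Big\rceil,\qquad\nu^2=\frac{\delta^2}{5dm\iota T_1}.
\]
Run $W_{t+1}=W_t-\eta_1\nabla\Phi(W_t)+\nu Z_t$ from $W_0=0$. With probability at least $1-T_1(1+2\delta/\nu)e^{-\iota}$, we have $\Phi(W_t)\le2$ for all $t\le T_1$, and $\Phi(W_{T_1})\le\Phi_*+2\gamma$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:features}]
Take the first value of $\delta$ in Lemma~\ref{lem:hess} for part (i) of Theorem~\ref{thm:main}, and the second for part (ii). In both cases $T_1$ and $1/\nu$ are at most $(d\iota)^C$, with $C$ independent of $\iota$. Choosing $\iota$ to be a large multiple of $\log d$ therefore makes the failure probability in Lemma~\ref{lem:gd} at most $d^{-D}$. We have $T_1\le CL\iota^2/(\gamma\delta)^2$. This is at most $C\gamma^{-6}d\log^7d$ in case (i), and at most $(K_q\log d/\rho)^C$ in case (ii).

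By Lemmas \ref{lem:conc}--\ref{lem:gd}, the quadratic dynamics ends with high probability at a point where
\[
\hE\varphi_y(W^\T\tx)+\lambda\|W\|_F^2\le\lambda\,\opt+C\gamma .
\]
Hence $\|W\|_F^2\le\opt+C\rho\le1$. Lemma~\ref{lem:conc}(3) gives $\E\varphi_y(W^\T x)\le C\lambda$, and Lemma~\ref{lem:env} gives \eqref{eq:good}.

It remains to pass from $\Phi$ to $\Phi_\sigma$. Let $B=\sqrt{2d}/\gamma$ and $\epsilon_0=\nu/(T_1B^5d^D)$. If $\Phi(W)\le2$, then $\|W\|_F^2\le2/\lambda$, so $u=W^\T\tx$ has norm at most $B$. Viewing $f_W(\tx)$ as a function of $u$, Assumption~\ref{as:act} gives
\[
\big|f_W(\tx)-\|u\|^2\big|\le C\epsilon_0B^3,\qquad\|\nabla_uf_W-2u\|\le C\epsilon_0B^2 .
\]
Consequently $\|\nabla\Phi_\sigma(W)-\nabla\Phi(W)\|_F\le C\epsilon_0B^5$. From such a point, the next iterates of the two dynamics are Gaussian, with total variation distance at most $C\epsilon_0B^5/\nu=Cd^{-D}/T_1$. Couple them maximally at each step. The quadratic dynamics stays in $\{\Phi\le2\}$ with high probability, so the two trajectories coincide with high probability.
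\end{proof}

\subsection{Proof of supporting lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:env}]
Since $\rho\le c$, we have $\|W\|_F^2\le1/2$. Let $A=UWW^\T U^\T$ and $\Delta=\|\Pi_\perp W\|_F^2$, so that $\tr A+\Delta=\|W\|_F^2$. Fix $\|z\|\le R$ and take $Q$ from Assumption~\ref{as:input}. By Cauchy--Schwarz and $\|\cdot\|_{L^2}\le\|\cdot\|_{L^3}$,
\[
\E_Q\big(\psi(y)-\|W^\T x\|^2\big)_+\le\Gamma\rho^{-r}(C\lambda)^{1/3}\le C\rho .
\]
Under $Q$ we can write $x=U^\T z+e+x_\perp$ with $\|e\|\le\rho$. Since $\psi\circ g$ is Lipschitz on the ball of radius $R+1$, we have $\E_Q\psi(y)\ge\psi(g(z))-C\rho$. Also
\begin{align*}
\E_Q\|W^\T x\|^2&=z^\T Az+2\big\langle W^\T U^\T z,\,W^\T\E_Q(e+x_\perp)\big\rangle+\E_Q\|W^\T(e+x_\perp)\|^2\\
&\le z^\T Az+4R\rho+2\rho^2+4\Delta .
\end{align*}
Together these give $\psi(g(z))\le z^\T Az+4\Delta+C_1\rho$ for all $\|z\|\le R$ and a constant $C_1$. Define
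\[
A'=A+\frac{4\Delta+C_1\rho}{8r}I_r,\qquad\text{so that}\qquad\tr A'=\|W\|_F^2-\frac\Delta2+\frac{C_1\rho}8\le1 .
\]
Because $\psi(g(z))=0$ for $\|z\|^2\le8r$, we get $z^\T A'z\ge\psi(g(z))$ for all $\|z\|\le R$.

For a unit vector $v$, apply this at the point $z_0+sv$ of \eqref{eq:tube}, whose norm is at most $R$:
\[
1\le\|A'^{1/2}(z_0+sv)\|\le\tfrac12+\tfrac R2\|A'^{1/2}v\| .
\]
Thus $A'\succeq R^{-2}I$. It follows that $z^\T A'z\ge1\ge\psi(g(z))$ for $\|z\|>R$ too, so $A'$ is feasible. Therefore
\[
\opt\le\tr A'\le\opt+C\rho-\Delta/2,
\]
which gives $\Delta\le C\rho$. Finally $A\succeq(R^{-2}-C\rho)I\succeq I/(2R^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Part (1) follows from \eqref{eq:bernstein} and $\theta\le\log d$. For $\|W\|_F\le1$, condition \eqref{eq:surrogate} gives
\begin{equation}\label{eq:trim}
\E\big|\varphi_y(W^\T\tx)-\varphi_y(W^\T x)\big|\le6\,\E\|W^\T(x'-x)\|+\PP(\tx\ne x')\le10\gamma .
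\end{equation}
Feasibility of $A_*$ implies $\varphi_y(W_*^\T x)=0$. So (2) follows from \eqref{eq:trim} and Hoeffding's inequality.

For (3), let $k=\lceil\gamma^{-2}\rceil$. By Lemma~\ref{lem:unif}, with high probability
\begin{equation}\label{eq:narrow}
\big|(\hE-\E)\varphi_y(V^\T\tx)\big|\le C\sqrt{kd/n}\le C\gamma\qquad\text{for all }V\in\R^{d\times k},\ \|V\|_F\le1 .
\end{equation}
Take $W\in\R^{d\times m}$ with $\|W\|_F\le1$. The loss depends only on $WW^\T$, so we may assume that the columns of $W$ are orthogonal. Let $V=W\Xi$, where $\Xi\in\R^{m\times k}$ has i.i.d.\ uniform entries $\pm k^{-1/2}$. Then $\|V\|_F=\|W\|_F$.

For fixed $\tx$, the variable $\|V^\T\tx\|^2$ has mean $N=\|W^\T\tx\|^2$ and variance at most $2N^2/k$. We claim that
\[
\varphi_y(W^\T\tx)\le\E_\Xi\,\varphi_y(V^\T\tx)\le\varphi_y(W^\T\tx)+9/\sqrt k .
\]
The first inequality is Jensen's. For $N\le2$, the second holds because $t\mapsto(\psi(y)-t)_+^3$ is $3$-Lipschitz on $[0,\infty)$. For $N>2$, it holds because Chebyshev's inequality gives $\PP_\Xi(\|V^\T\tx\|^2<1)\le8/k$. Averaging \eqref{eq:narrow} over $\Xi$ and using \eqref{eq:trim} proves (3).
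\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:land}]
For $E\in\R^{d\times m}$,
\begin{equation}\label{eq:hessian}
\nabla^2\Phi(W)[E,E]=\hE\big[(E^\T\tx)^\T\,\nabla^2\varphi_y(W^\T\tx)\,(E^\T\tx)\big]+2\lambda\|E\|_F^2 .
\end{equation}
Hence $\|\nabla^2\Phi\|\le6\Lambda+2\lambda\le L$. Write $\Phi(W)=F(WW^\T)$, where
\[
F(M)=\hE(\psi(y)-\tx^\T M\tx)_+^3+\lambda\tr M
\]
is convex. Its gradient at $WW^\T$ is $G=\lambda I-3\hE[\alpha^2\tx\tx^\T]$, and $\nabla\Phi(W)=2GW$.

Suppose that $\Phi(W)\le2$, $\|\nabla\Phi(W)\|_F\le\gamma^2$ and $\nabla^2\Phi(W)\succeq-\gamma I$. For a unit $v\in\R^d$, average \eqref{eq:hessian} over $E=ve_j^\T$, $j\le m$. By \eqref{eq:phi},
\[
-\gamma\le2v^\T Gv+\frac{24}m\hE\big[\alpha\|W^\T\tx\|^2(v^\T\tx)^2\big]\le2v^\T Gv+\frac{6\Lambda}m\le2v^\T Gv+\gamma .
\]
So $G\succeq-\gamma I$. By convexity and $\|W\|_F^2\le2/\lambda$,
\[
\Phi(W)-\Phi_*\le\langle G,WW^\T\rangle-\langle G,W_*W_*^\T\rangle\le\tfrac12\gamma^2\sqrt{2/\lambda}+\gamma/8\le\gamma .\qedhere
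\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hess}]
Work on the event of Lemma~\ref{lem:conc}(1). Let $\omega=\min\{12,\,120\|(W-W')^\T\tx\|\}$. By \eqref{eq:hessian}, the left side of \eqref{eq:modulus} is at most $\sup_{\|v\|=1}\hE[\omega\,(v^\T\tx)^2]$. This is at most $120\,\delta\sqrt{d/\gamma}\,\Lambda$, which proves the first claim.

For the second claim, use $\hE\omega\le120\,\delta\sqrt\Lambda$ to get
\[
\hE[\omega\,(v^\T\tx)^2]\le120\,s^2\delta\sqrt\Lambda+12\,\hE\big((v^\T\tx)^2-s^2\big)_+ .
\]
The first term is at most $\gamma/(24\iota)$. For the other, write $(u^2-s^2)_+=u^2-\min\{u^2,s^2\}$. Apply Lemma~\ref{lem:conc}(1) to the first part and Lemma~\ref{lem:unif} to the second. With high probability, for all unit $v$,
\[
\hE\big((v^\T\tx)^2-s^2\big)_+\le K_qs^{2-q}+C(\sqrt\theta+\theta)+Cs^2\sqrt{d/n}.
\]
By the choice of $s$ and $n$, this is at most $\gamma/(288\iota)$.
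\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gd}]
We regard the iterates as vectors in $\R^{dm}$. Divide time into epochs of $\tau$ steps. An epoch starting at time $t$ is \emph{quiet} if $\|W_{t+j}-W_t\|<\delta$ for all $j\le\tau$.

\emph{Negative curvature.} Condition on the past, and suppose $\lambda_{\min}(\nabla^2\Phi(W_t))\le-\gamma$. The matrix $M=I-\nabla^2\Phi(W_t)/L$ is positive semidefinite. Its top eigenvalue is some $\mu\ge1+\gamma/L$, with unit eigenvector $e$, and $\mu^{\tau-1}\ge\exp(\iota)$.

Condition also on all the noise of the epoch except the scalar $\langle Z_t,e\rangle$. Suppose that two values $\zeta,\zeta'$ of this scalar both give a quiet epoch, and let $X_j$ be the difference of the two trajectories at time $t+j$. By \eqref{eq:modulus},
\[
X_1=\nu(\zeta-\zeta')e,\qquad X_{j+1}=(M+E_j)X_j,\qquad\|E_j\|\le\frac\gamma{12\iota L}\le\frac1{3\tau}.
\]
Expanding the product gives
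\[
\|X_\tau-M^{\tau-1}X_1\|\le\Big[\big(\mu+\tfrac1{3\tau}\big)^{\tau-1}-\mu^{\tau-1}\Big]\|X_1\|\le\tfrac12\mu^{\tau-1}\|X_1\| .
\]
Hence $2\delta\ge\|X_\tau\|\ge\frac12\exp(\iota)\,\nu|\zeta-\zeta'|$. The values that give a quiet epoch thus lie in an interval of length $4\delta\exp(-\iota)/\nu$. So the epoch is quiet with probability at most $2\delta\exp(-\iota)/\nu$.

\emph{Descent.} By the chi-square tail bound, $\PP(\|Z_t\|^2>5dm\iota)\le\exp(-\iota)$. With the stated probability, therefore, $\sum_t\|\nu Z_t\|^2\le\delta^2$, and no epoch that starts at a point with $\lambda_{\min}(\nabla^2\Phi)\le-\gamma$ is quiet. Work on this event.

Let $S_t=W_{t+1}-W_t$, so that $\nabla\Phi(W_t)=L(\nu Z_t-S_t)$. By smoothness,
\begin{equation}\label{eq:descent}
\Phi(W_{t+1})-\Phi(W_t)\le L\langle\nu Z_t,S_t\rangle-\tfrac L2\|S_t\|^2\le L\|\nu Z_t\|^2-\tfrac L4\|S_t\|^2 .
\end{equation}
So $\Phi$ rises by at most $L\delta^2\le\gamma$ over any time interval. Since $\Phi(0)\le1$, it never exceeds $2$. Since $\Phi\ge0$, summing \eqref{eq:descent} gives $\sum_t\|S_t\|^2\le8/L$.

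An epoch that is not quiet contributes at least $\delta^2/\tau$ to this sum. There are more than $8\tau/(L\delta^2)$ epochs, so one of them is quiet. At its starting point $\lambda_{\min}(\nabla^2\Phi)>-\gamma$, and $\|\nabla\Phi\|<2L\delta\le\gamma^2$. By Lemma~\ref{lem:land}, $\Phi\le\Phi_*+\gamma$ at that point. Hence $\Phi(W_{T_1})\le\Phi_*+2\gamma$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

\subsection{Proof roadmap}

By the coupling in Appendix~\ref{app:A}, we may assume that $W$ comes from the quadratic dynamics. Set
\[
\epsilon=\rho^{c_0},\qquad H=\epsilon^{-p},\qquad\varsigma=\epsilon H^{-p},\qquad V=H^p\varsigma^{-\beta}=\epsilon^{-k_0}.
\]
Then $\rho V^2=\epsilon$ and $1\le H\le V\le\rho^{-1/2}$. Let $N=\|W^\T x\|+|y|$. Since $\sigma$ is Lipschitz,
\begin{equation}\label{eq:featnorm}
\|h(x)\|\le C(1+\|W^\T x\|/H),
\end{equation}
so $\|h(x)\|\le C$ when $N\le H$. We first construct a good second layer, and then compare the trained one with it.

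\begin{lemma}\label{lem:approx}
With high probability there is $a^\circ\in\R^m$ with $\|a^\circ\|\le CV$ and
\[
\E\big[\one\{N\le H\}\,\ell(a^{\circ\T}h(x),y)\big]\le C\epsilon .
\]
\end{lemma}

\begin{proof}
\emph{The neurons are Gaussian features.} For orthogonal $O$ we have $\nabla\Phi(WO)=\nabla\Phi(W)O$, and $Z_tO$ has the law of $Z_t$. So $WO$ has the law of $W$. The event \eqref{eq:good} depends only on $WW^\T$, and we condition on it. With $A=UWW^\T U^\T$, the matrix $A^{-1/2}UW$ is then uniform among $r\times m$ matrices with orthonormal rows.

Let $m\Sigma$ be an independent $r\times r$ standard Wishart matrix with $m$ degrees of freedom. By the polar decomposition of a Gaussian matrix, the vectors
\[
\theta_j=\sqrt m\,\Sigma^{1/2}A^{-1/2}Uw_j,\qquad j\le m,
\]
are i.i.d.\ $N(0,I_r)$. Since $m\ge\rho^{-1}\log d$, we have $\frac14I\preceq\Sigma\preceq4I$ with high probability. Put $\zeta=\Sigma^{-1/2}A^{1/2}Ux/(4H)$. Then
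\begin{equation}\label{eq:preact}
\frac{\sqrt m}{4H}w_j^\T x=\theta_j^\T\zeta+\frac{\sqrt m}{4H}w_j^\T x_\perp .
\end{equation}
By \eqref{eq:good}, the linear map $\zeta\mapsto Ux$ has norm at most $CH$. Hence $y=\sum_{|I|\le p}c_I\zeta^I$, where $I$ runs over multi-indices and $\sum_I|c_I|\le CH^p$.

\emph{Monomials.} Let $\theta\sim N(0,I_r)$ and $|I|=k$. The monomials of degree $k$ are linearly independent on the unit ball. Taking a dual basis, we obtain a bounded function $\pi_I$, supported on that ball, with $\E[\pi_I(\theta)(\theta^\T\zeta)^k]=\zeta^I$ for all $\zeta$. Define
\[
u_I(\theta,b)=\tfrac12\sum_{a=\pm1}\pi_I(a\theta)\,v_k(a,b),\qquad\text{so that }|u_I|\le C\varsigma^{-\beta}.
\]
By the symmetry of $\theta$ and Assumption~\ref{as:act}, $\E[u_I(\theta,b)\sigma(\theta^\T\zeta+b)]$ is within $C\varsigma$ of $\zeta^I$ for $\|\zeta\|\le1$. Lemma~\ref{lem:unif}, applied to the $m$ pairs $(\theta_j,b_j)$, now gives with high probability
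\begin{equation}\label{eq:mc}
\sup_{\|\zeta\|\le1}\Big|\frac1m\sum_ju_I(\theta_j,b_j)\sigma(\theta_j^\T\zeta+b_j)-\zeta^I\Big|\le C\varsigma+C\varsigma^{-\beta}\sqrt\rho\qquad(|I|\le p).
\end{equation}
This holds for each monomial and uniformly in $\zeta$, so the dependence of $c_I$ and $\zeta$ on the $\theta_j$ causes no difficulty. Set $a_j^\circ=m^{-1/2}\sum_Ic_Iu_I(\theta_j,b_j)$. Then $\|a^\circ\|\le CV$.

\emph{The error.} We claim that, whenever $N\le H$,
\[
|a^{\circ\T}h(x)-y|\le C\epsilon+CV\sqrt\rho+CV\|W^\T x_\perp\| .
\]
If $\|W^\T x_\perp\|\le H$, then $\|A^{1/2}Ux\|=\|W^\T(x-x_\perp)\|\le2H$. So $\|\zeta\|\le1$, and the claim follows from \eqref{eq:preact}, \eqref{eq:mc} and the Lipschitz continuity of $\sigma$. If $\|W^\T x_\perp\|>H\ge1$, the left side is at most $CV+H\le CV$, and the claim holds again. To finish, use $\ell(t,y)\le C(t-y)^2$ and $\E\|W^\T x_\perp\|^2\le\|\Pi_\perp W\|_F^2\le C\rho$.
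\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Condition on $W$ and the biases, and assume \eqref{eq:good} and the conclusion of Lemma~\ref{lem:approx}. The function $\widehat{\mathcal R}$ is $C$-smooth and $2\rho$-strongly convex, and $\widehat{\mathcal R}(0)\le CH^2\le C/\rho$. Take $\eta_2=1/C$ and $T_2=\lceil C\rho^{-1}\log(1/\rho)\rceil$. Gradient descent is then monotone, and its output satisfies
\[
\widehat{\mathcal R}(a)\le\widehat{\mathcal R}(a^\circ)+\epsilon,\qquad\|a\|\le C/\rho .
\]
The ball of radius $C/\rho$ also contains $a^\circ$. On this ball, and for $N\le H$, the loss is at most $C\rho^{-2}$ and is $C\rho^{-1}$-Lipschitz in the prediction. Apply Lemma~\ref{lem:unif} to the vectors $\one\{N\le H\}h(x)$. With high probability, $\widehat{\mathcal R}$ differs from its expectation on the ball by at most $C\rho^{-2}\sqrt{\log d/n}\le C\epsilon$. With Lemma~\ref{lem:approx} and $\rho V^2=\epsilon$, this gives
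\begin{equation}\label{eq:inside}
\E\big[\one\{N\le H\}\,\ell(\widehat f(x),y)\big]+\rho\|a\|^2\le C\epsilon .
\end{equation}
Since $|y|\le C(1+\|Ux\|)^p$, we have $\E N^{2/p}\le C$. Hence $\PP(N>H)\le C\epsilon^2$, and $\mathcal L(\widehat f)\le C\epsilon$. Parts (i) and (ii) follow from the bounds on $T_1$ in Appendix~\ref{app:A}.

For (iii), Minkowski's inequality gives $\E\|Bx\|^q\le K_q\|B\|_F^q$ for every matrix $B$, so $\E N^{q/p}\le C$. By \eqref{eq:featnorm} and \eqref{eq:inside}, $\ell(\widehat f(x),y)\le CN^2/\rho$ when $N>H$. Therefore
\[
\E\big[\one\{N>H\}\,\ell(\widehat f(x),y)\big]\le C\rho^{-1}H^{2-q/p}=C\epsilon^{\,q-2p-2k_0-1}=C\epsilon .
\]
Adding \eqref{eq:inside} completes the proof.\qed

\subsection{Proof of Corollary \ref{cor}}

Fix $\rho\le c$ with $C\rho^{c_0}\le\varepsilon$. By Proposition~\ref{prop:examples}, Assumption~\ref{as:input} holds for large $d$; in setting (b) it holds with probability $1-o(1)$. Theorem~\ref{thm:main} gives every claim except the last.

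For the last claim, choose $B\ge1$ with $\E[x_1^2\one\{|x_1|>B\}]\le\gamma^2/2$. Let $[u]_B$ denote $u$ clipped to $[-B,B]$, and let $\bar\mu=\E[x_1]_B$. Let $\widehat\mu$ be the average of all clipped coordinates of $\lceil CB^2\gamma^{-2}\log d\rceil$ additional inputs. By Hoeffding's inequality, $d(\widehat\mu-\bar\mu)^2\le\gamma^2/2$ with high probability. Condition on such a $\widehat\mu$ and set $x_i'=[x_i]_B-\widehat\mu$.

The vector $x'-x$ has independent coordinates of variance at most $\gamma^2/2$, and its mean has squared norm at most $\gamma^2/2$. So \eqref{eq:surrogate} holds. Expanding the fourth power gives $\E(v^\T x')^4\le CB^2$ for unit $v$. Part (ii) therefore applies with $q=4$.\qed

\section{Proof of Proposition \ref{prop:examples}}

Here constants depend only on $r$ and $R$, and $Z\sim N(0,I_r)$. For $\|z\|\le R$, rescaling a fixed smooth bump gives a function $\phi=\phi_z$ on $\R^r$ with the following properties. It is supported within distance $\rho/3$ of $z$, it satisfies $0\le\phi\le\rho^3$, its partial derivatives of order at most three are bounded by $1$, and $\bar\phi:=\E\phi(Z)\ge c\rho^{r+3}$.

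Suppose that a weight $0\le\omega(x)\le\rho^3$ satisfies
\begin{equation}\label{eq:criterion}
|\E\omega-\bar\phi|\le C\delta,\qquad\|\E\,\omega x_\perp\|\le C\delta,\qquad\E\,\omega x_\perp x_\perp^\T\preceq(\bar\phi+C\delta)I .
\end{equation}
If $\delta\le c\rho^{r+4}$ with $c$ small enough, then $C\delta\le\rho\bar\phi/3$. The measure $dQ=\omega\,dP/\E\omega$ then has density at most $C\rho^{-r}$ and meets both moment conditions of Assumption~\ref{as:input}. For (a) and (b) it thus suffices to check \eqref{eq:criterion} and the support of $\omega$.

\subsection{Independent coordinates}

Take $\omega=\phi(Ux)$, which has the required support. Write $u_i=Ue_i$, so that $\sum_i\|u_i\|^2=r$. Put $S=Ux$, $S_i=S-u_ix_i$ and $S_{ij}=S_i-u_jx_j$. Since $\E[x_i^2\one\{|x_i|\ge1/2\}]\ge3/4$, we have $\mu\le8\delta/3$. An increment $w$ changes each of $\phi,\nabla\phi,\nabla^2\phi$ by at most $C\min\{1,\|w\|\}$.

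Replace the coordinates by Gaussians one at a time and expand to second order. This gives
\[
|\E\phi(S)-\bar\phi|\le C\sum_i\|u_i\|^2(\delta+\mu)\le C\delta .
\]
By independence and $\E x_i=0$, for $i\ne j$,
\begin{align*}
\E[\phi(S)x_i]&=\int_0^1\E\big[x_i^2\,u_i^\T\nabla\phi(S_i+tu_ix_i)\big]dt=u_i^\T\E\nabla\phi(S)+O(\delta\|u_i\|),\\
\E[\phi(S)x_ix_j]&=\int_0^1\!\!\int_0^1\E\big[x_i^2x_j^2\,u_i^\T\nabla^2\phi(S_{ij}+tu_ix_i+t'u_jx_j)\,u_j\big]dt\,dt'\\
&=u_i^\T\,\E\nabla^2\phi(S)\,u_j+O(\delta\|u_i\|\|u_j\|),\\
\E[\phi(S)x_i^2]&=\E\phi(S)+O(\delta).
\end{align*}
In each estimate we first move the argument to $S_i$ or $S_{ij}$, at a cost of order $\delta$. We then factor the expectation and move the argument to $S$, at a cost of order $\mu$.

It follows that $\|\E[\phi(S)x]-U^\T\E\nabla\phi(S)\|\le C\delta$. Moreover, the matrix
\[
\E[\phi(S)xx^\T]-\E\phi(S)\,I-U^\T\,\E\nabla^2\phi(S)\,U
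\]
has diagonal entries $O(\delta)$ and an off-diagonal part of Frobenius norm $O(r\delta)$. Projecting by $\Pi_\perp$ gives \eqref{eq:criterion}.\qed

\subsection{Dependent coordinates}

Let $G\in\R^{r\times d}$ have i.i.d.\ $N(0,1/d)$ entries and rows $G_a$. Then $U=(GG^\T)^{-1/2}G$ is Haar distributed and $\Pi_\perp G^\T=0$. By duality, every $f\in L^2(P)$ satisfies
\begin{equation}\label{eq:dual}
\|\E_x[fx]\|\le\|f\|_{L^2},\qquad\|\E_x[f\,(xx^\T-I)]\|_F\le\sqrt K\,\|f\|_{L^2}.
\end{equation}
Set
\[
s=\frac{\delta^2}{\sqrt{\log d}},\qquad e(x)=\Big|\frac{\|x\|^2}d-1\Big|,\qquad\chi=\one\{e(x)\le\delta^2\}.
\]
Then $\E e^2\le K/d=s^2\delta^4$, and so $\PP(\chi=0)\le s^2$. Let $f$ be $\phi$ or one of its partial derivatives of order at most two. Since $Gx$ has the law of $Z\|x\|/\sqrt d$,
\begin{equation}\label{eq:radial}
|\E_Gf(Gx)-\E f(Z)|\le Ce(x),\qquad\big\|\chi\,\E_Gf(Gx)-\E f(Z)\big\|_{L^2(P)}\le Cs .
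\end{equation}
We bound the weighted moments of order zero, one and two in turn. Each bound controls the derivative needed for the next.

\emph{Order zero.} Let $m_f=\E_x[\chi f(Gx)]-\E f(Z)$. Its mean is $O(s)$ by \eqref{eq:radial}. Its gradient in $G_a$ has norm at most $1$ by \eqref{eq:dual}. The Gaussian Poincar\'e inequality gives $\E_Gm_f^2\le Cs^2+r/d\le Cs^2$.

\emph{Order one.} For $f=\phi$ or $f=\partial_b\phi$, let
\[
v_f=\E_x[\chi f(Gx)x]-G^\T\E\nabla f(Z).
\]
Since $\E x=0$, \eqref{eq:dual} and \eqref{eq:radial} give $\|\E_Gv_f\|\le Cs$. The Jacobian of $v_f$ in $G_a$ is
\[
\E_x[\chi\,\partial_af(Gx)(xx^\T-I)]+m_{\partial_af}\,I .
\]
Its expected squared Frobenius norm is at most $C(K+ds^2)\le Cds^2$. The Poincar\'e inequality gives $\E_G\|v_f\|^2\le Cs^2$.

\emph{Order two.} Let
\[
F=\E_x\big[\chi\,(\phi(Gx)-\bar\phi)\,xx^\T\big]-G^\T\,\E\nabla^2\phi(Z)\,G .
\]
By \eqref{eq:radial} and the definition of $\chi$, we have $\|\E_GF\|\le C\delta^2+C/d\le C\delta^2$. Put $c_a=G^\T\E\nabla\partial_a\phi(Z)$. Then
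\[
F_{ai}:=\frac{\partial F}{\partial G_{ai}}=\E_x[\chi\,\partial_a\phi(Gx)\,x_i\,xx^\T]-e_ic_a^\T-c_ae_i^\T .
\]
For a unit vector $w$, the matrix with columns $F_{a1}w,\dots,F_{ad}w$ equals
\[
\E_x\big[\chi\,\partial_a\phi(Gx)\,(w^\T x)(xx^\T-I)\big]+(w^\T v_{\partial_a\phi})\,I-c_aw^\T .
\]
By \eqref{eq:dual}, its Frobenius norm is at most $\sqrt K+\sqrt d\,\|v_{\partial_a\phi}\|+\|c_a\|$, uniformly in $w$. Hence $\E_G\|\frac1d\sum_{a,i}F_{ai}^2\|\le Cs^2$. Inequality \eqref{eq:pisier} now gives
\[
\E_G\|F\|\le C\delta^2+Cs\sqrt{\log d}\le C\delta^2 .
\]

\emph{Conclusion.} We also have $\E\|GG^\T-I\|\le C/\sqrt d\le C\delta^2$. Take a $\rho/3$-net of the ball of radius $R$, with at most $C\rho^{-r}$ points. By Markov's inequality, outside an event of probability $C\rho^{-r}\delta$, the quantities $|m_\phi|$, $\|v_\phi\|$, $\|F\|$ and $\|GG^\T-I\|$ are at most $\delta$ for the bumps at all net points.

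Given $z$, take the bump $\phi$ at the nearest net point and set $\omega=\chi\,\phi(Gx)$. Projecting $v_\phi$ and $F$ by $\Pi_\perp$ gives \eqref{eq:criterion}. On the support of $\omega$ we have $\|Ux-Gx\|\le C\delta\|Gx\|\le\rho/3$, and so $\|Ux-z\|\le\rho$.\qed

\subsection{Shift-regular inputs}

The event $\mathcal B=\{\|Ux\|^2\le2r\}$ has probability at least $1/2$. So $\E[xx^\T\mid\mathcal B]\preceq2I$, and $\bar x=\E[x_\perp\mid\mathcal B]$ has norm at most $\sqrt2$. Let $\{z_k\}$ be a $\rho$-net of the ball of radius $\sqrt{2r}$ in $\R^r$, with at most $C\rho^{-r}$ points. Let $k(x)$ index the net point nearest to $Ux$. Given $\|z\|\le R$, put
\[
v_k=U^\T(z-z_k)-\bar x,\qquad\text{so that }\|v_k\|\le R+3\sqrt r .
\]
Let $Q$ be the law of $x+v_{k(x)}$ conditionally on $\mathcal B$. Under $Q$ we have $\|Ux-z\|\le\rho$, and $x_\perp$ has mean zero and covariance at most $2I$. Finally $Q\le2\sum_kP_{v_k}$ as measures, so $\|dQ/dP\|_{L^2(P)}\le CJ\rho^{-r}$.\qed

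\section{Technical background}

\subsection{Uniform generalization bounds}

\begin{lemma}\label{lem:unif}
Let $(X_i,\xi_i)_{i\le n}$ be i.i.d.\ copies of $(X,\xi)$, with $X\in\R^N$. Let $\mathcal W=\{W\in\R^{N\times k}:\|W\|_F\le B\}$. Suppose that $f(\cdot,\xi)$ is $L$-Lipschitz and bounded by $b$ on the set $\{W^\T X:W\in\mathcal W\}$. Then, with high probability,
\[
\sup_{W\in\mathcal W}\big|(\hE-\E)f(W^\T X,\xi)\big|\le CLB\sqrt{\frac{k\,\E\|X\|^2}n}+Cb\sqrt{\frac{\log d}n}.
\]
\end{lemma}

\begin{proof}
Let $s_i,s_{ij}$ be independent uniform signs. The vector contraction inequality \cite{Mau} states that, for fixed data,
\[
\E_s\sup_W\sum_is_if(W^\T X_i,\xi_i)\le\sqrt2L\,\E_s\sup_W\sum_{i,j}s_{ij}(W^\T X_i)_j .
\]
By Cauchy--Schwarz, the right side is at most $\sqrt2LB(k\sum_i\|X_i\|^2)^{1/2}$. Now apply symmetrization and the bounded differences inequality to $f$ and to $-f$.
\end{proof}

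\subsection{Matrix inequalities}

Let $X\in\R^d$ satisfy $\|X\|^2\le b$ and $\E XX^\T\preceq4I$. For $n$ independent copies, the matrix Bernstein inequality \cite[Theorem 6.1.1]{Tro} gives, with high probability,
\begin{equation}\label{eq:bernstein}
\|(\hE-\E)XX^\T\|\le C\Big(\sqrt{\frac{b\log d}n}+\frac{b\log d}n\Big).
\end{equation}

Let $F$ be a $C^1$ map from $\R^N$ to the symmetric $d\times d$ matrices, with derivatives of polynomial growth. Let $Z,Z'$ be independent standard Gaussian vectors in $\R^N$. Then
\begin{equation}\label{eq:pisier}
\E\|F(Z)-\E F(Z)\|\le\frac\pi2\,\E\Big\|\sum_iZ_i'\,\partial_iF(Z)\Big\|\le\frac\pi2\sqrt{2\log(2d)}\;\E\Big\|\sum_i(\partial_iF(Z))^2\Big\|^{1/2}.
\end{equation}
The first inequality is due to Maurey and Pisier \cite[Theorem 2.2]{Pis}. The second is the bound for matrix Gaussian series \cite[Theorem 4.1.1]{Tro}, applied conditionally on $Z$.

\end{document}
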